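# Consistency of the S-nonnegative garrote estimator under arbitrary contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The S-nonnegative garrote is designed for regression data with outliers, but its consistency theory covers only uncontaminated samples of fixed dimension. We prove a finite-sample consistency theorem that allows arbitrary outliers in the response and the covariates, more covariates than observations, and errors without moments. For Gaussian covariates the fraction of outliers may be any number below one half. For clean samples of fixed dimension the almost sure rate becomes $\sqrt{\log\log n/n}$, even when the initial estimator is much slower. We also find two sharp thresholds for variable selection. The first is the penalty level above which the shrinkage factors exceeding one half identify the true model, wherever the outliers lie. The second is the leverage at which a single outlier gives an irrelevant variable a non-zero coefficient.

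**Key words and Phrases:** adversarial contamination, consistency, high-dimensional regression, leverage points, nonnegative garrote, S-estimation, variable selection.

## 1 Introduction

The nonnegative garrote of Breiman (1995) selects variables by multiplying each coefficient of an initial estimator by a penalized nonnegative factor. For the least squares loss, its consistency was studied by Yuan and Lin (2007) and, in high dimensions, by Zhang et al. (2008). Zou (2006) related it to the adaptive Lasso and observed that the initial estimator need not be root-$n$ consistent. Gijbels and Vrinssen (2015) made the method robust by using an M-scale of the residuals as the loss. The result is the S-nonnegative garrote.

The consistency theorem for this method is Theorem 4.1 of Gijbels, Verhasselt and Vrinssen (2017). It assumes fixed dimension, bounded covariates and errors, and no outliers. The regularization parameter $\lambda_n$ must tend to zero more slowly than the error of the initial estimator. The conclusion is an almost sure error of order $\lambda_n$, with zero coefficients estimated as zero with probability tending to one. The stated rate is therefore always slower than that of the initial estimator.

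More is known for related estimators on uncontaminated samples. In fixed dimension, oracle properties without moment conditions on the errors were proved for adaptive MM-estimators by Smucler and Yohai (2017). Kepplinger (2023) proved them for adaptive elastic net S-estimators, building on Cohen Freue et al. (2019); this is the result closest to ours. Mozafari-Majd and Koivunen (2023) treat the adaptive $\tau$-Lasso. In these works the effect of outliers is described by breakdown points or influence functions, which do not tell whether the selected model is correct. Loh (2017) treats local solutions of high-dimensional M-estimation problems with a fixed scale.

Guarantees under contamination exist for other procedures. Dalalyan and Thompson (2019) allow outliers in the response. Insolia et al. (2022) and She et al. (2022) work in the mean shift model with Gaussian or sub-Gaussian errors. Gao (2020) obtains minimax estimation rates through regression depth. Chen et al. (2013) allow arbitrary outliers. They recover a support of size $s$ when the fraction of outliers is $O(1/(\sqrt s\log p))$ and the covariates are independent and sub-Gaussian, and they show that one outlier defeats a broad class of convex procedures.

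We prove consistency of the S-nonnegative garrote, in estimation and in selection, when the sample contains arbitrary outliers and the dimension may exceed the sample size. We know of no earlier result of this kind for a penalized S-estimator. Section 2 gives the model and the procedure. Section 3 contains the consistency theorem and its consequences. Section 4 determines the exact thresholds for variable selection and shows that the contamination term in the error bound cannot be improved. All proofs are in Section 5.

## 2 The S-nonnegative garrote in a contaminated sample

The *regular* observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where

$$Y=X^{\mathrm T}\beta+\varepsilon. \tag{1}$$

Let $\mathcal S=\{j:\beta_j\ne0\}$, $\mathcal N=\{j:\beta_j=0\}$, $s=|\mathcal S|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal S}|\beta_j|$.

The sample also contains $m\ge0$ *outliers* $(X_i,Y_i)$, $i=n+1,\dots,n+m$. They are arbitrary and may be chosen after the regular observations have been seen. Their fraction is $\alpha=m/(n+m)$. The procedure does not know which points are outliers.

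We write $\operatorname{ave}$ for an average over all $n+m$ points, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector and $\circ$ for the coordinatewise product.

For a loss function $\rho$ with supremum one and a constant $b\in(0,1)$, the M-scale of the residuals at $\theta$ is

$$\hat\sigma(\theta)=\inf\Big\{\sigma>0:\ \operatorname{ave}\rho\Big(\frac{Y_i-X_i^{\mathrm T}\theta}{\sigma}\Big)\le b\Big\}.$$

Given an initial estimate $\tilde\beta$ and $\lambda>0$, the shrinkage factors $\hat c$ minimize

$$Q(c)=\hat\sigma(c\circ\tilde\beta)+\lambda\sum_{j=1}^pc_j,\qquad c\in[0,\infty)^p. \tag{2}$$

The S-nonnegative garrote estimator is $\hat\beta=\hat c\circ\tilde\beta$. A minimizer exists because $Q$ is lower semicontinuous and coercive. Statements about $\hat c$ apply to every minimizer.

Gijbels and Vrinssen (2015) compute the estimator by iteration. Put $\psi=\rho'$, $Z_{ij}=\tilde\beta_jX_{ij}$ and $r_i(c)=Y_i-\sum_jc_jZ_{ij}$. At the current value $c^0$, let $u_i=r_i(c^0)/\hat\sigma(c^0\circ\tilde\beta)$ and $W_i=\psi(u_i)/u_i$. The next value minimizes

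$$\frac\omega2\sum_iW_ir_i(c)^2+\lambda\sum_jc_j\quad\text{over }c\ge0,\qquad \omega=\frac{\hat\sigma(c^0\circ\tilde\beta)}{\sum_iW_ir_i(c^0)^2}. \tag{3}$$

By the Karush–Kuhn–Tucker conditions, $c^0$ is a fixed point of this iteration exactly when, for every $j$,

$$\operatorname{ave}\psi(u_i)Z_{ij}\le\lambda\operatorname{ave}\psi(u_i)u_i,\qquad\text{with equality if }c_j^0>0. \tag{4}$$

We consider two ways to read a model from the shrinkage factors. The usual one is the support of $c$. The other is the *rounded model*

$$\hat{\mathcal S}(c)=\{j:c_j>1/2\}.$$

Thresholding a penalized estimator is a familiar device; see Meinshausen and Yu (2009). For the garrote it needs no further tuning, since the factors have no units and their target values are zero and one.

## 3 Consistency

Put $\tau=\sqrt{\log(2p)/n}$ and $M_n=\max_j\big(n^{-1}\sum_{i\le n}X_{ij}^2\big)^{1/2}$. The first assumption concerns the regular observations only.

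**Assumption 3.1.**

1. *The error $\varepsilon$ is independent of $X$. It has an even density $f$ that is nonincreasing on $(0,\infty)$ and strictly decreasing near zero.*
2. *There is $K$ such that $EM_n\le K$ and $E(X^{\mathrm T}\theta)^2\le K^2$ for all unit vectors $\theta$.*
3. *There are $\alpha_0\in[0,b)$ and $u_0,\eta>0$ such that $P(|X^{\mathrm T}\theta|\ge u_0)\ge b/(1-\alpha_0)+\eta$ for all unit vectors $\theta$.*

For fixed $p$, item 2 only requires finite second moments. For growing $p$, the bound on $EM_n$ holds if the covariates are uniformly bounded, or if they are uniformly sub-Gaussian and $\log p=O(n)$.

The number $\alpha_0$ will be the permitted fraction of outliers. Take $b=1/2$. For Gaussian covariates whose covariance matrix has eigenvalues bounded away from zero, item 3 holds for every $\alpha_0<1/2$. For any distribution of $X$ in fixed dimension, it holds by compactness whenever $\alpha_0<(1-2a)/(2-2a)$, where $a=\sup_{\theta\ne0}P(X^{\mathrm T}\theta=0)$. This is the population version of the breakdown bound in Theorem 5.1 of Gijbels et al. (2017).

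**Assumption 3.2.** *The function $\rho$ is even, $\rho(0)=0$, and $\psi=\rho'$ is Lipschitz. For some $d>0$, $\psi>0$ on $(0,d)$ and $\rho=1$ on $[d,\infty)$.*

Tukey's biweight, scaled to have supremum one, is an example. Gijbels et al. (2017) list neither Assumption 3.1.1 nor the Lipschitz condition, but both are customary for S-estimators. Some condition on the shape of $f$ is needed, because skewed errors with mean zero generally shift the S-functional of the intercept.

For $v\in(0,1)$, let $\sigma(v)$ solve $E\rho(\varepsilon/\sigma)=v$. Define

$$\Gamma(\alpha)=\sigma\Big(\frac{b-\alpha}{1-\alpha}\Big)-\sigma\Big(\frac b{1-\alpha}\Big),\qquad \sigma_0=\sigma(b),\qquad \mu=E\Big[\frac{\varepsilon}{\sigma_0}\psi\Big(\frac\varepsilon{\sigma_0}\Big)\Big].$$

Thus $\Gamma(\alpha)$ is the reduction in scale obtained by fitting the outliers exactly instead of rejecting them. The function $\sigma(\cdot)$ has a continuous negative derivative, with $\sigma'(b)=-\sigma_0/\mu$. Hence $\Gamma(\alpha)\asymp\alpha$ on $[0,\alpha_0]$, and $\Gamma(\alpha)\sim\sigma_0\alpha/\mu$ as $\alpha\to0$.

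Suppose that $\tilde\beta_j\beta_j>0$ for $j\in\mathcal S$. The ideal shrinkage factors are then $c^*_j=\beta_j/\tilde\beta_j$ on $\mathcal S$ and $c_j^*=0$ on $\mathcal N$. We also put

$$\kappa=\max_{j\in\mathcal N}|\tilde\beta_j|,\qquad L=\max_{j\in\mathcal N}\frac1{n+m}\sum_{i>n}|Z_{ij}|.$$

The quantity $L$ measures the leverage of the outliers in the irrelevant variables.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2 there is a constant $C$, depending only on $\rho,b,f,K,\alpha_0,u_0,\eta$, with the following property. For each $t\ge1$ there is an event of probability at least $1-Ce^{-t}$, determined by the regular observations, on which all the statements below hold simultaneously.*

*Take any outliers with $\alpha\le\alpha_0$, any $\tilde\beta$ with $\tilde\beta_j\beta_j>0$ on $\mathcal S$, any $\lambda>0$, $A\ge C$ and $c\in[0,\infty)^p$. Let $k=\#\{j\in\mathcal N:A\tau|\tilde\beta_j|>\lambda\}$, and suppose that*

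$$R:=\frac{s+t}n+k\tau^2+\lambda^2\sum_{j\in\mathcal S}\tilde\beta_j^{-2}+\big(Q(c)-Q(c^*)\big)_+\le\frac1C .$$

*Then:*

1. $\|c\circ\tilde\beta-\beta\|^2\le C(\alpha+R)$.
2. $\lambda\sum_{j\in\mathcal N}c_j\le\big(1+C/A+C\sqrt R\big)\Gamma(\alpha)+CR$.
3. *If $c$ minimizes $Q$, it is a fixed point of (3). If $c$ is a fixed point of (3) and*
$$\lambda>C\big(\kappa M_n\sqrt{\alpha+R+\tau^2}+L\big),$$
*then $c_j=0$ for all $j\in\mathcal N$.*

For $c=\hat c$ the last term of $R$ vanishes. Since the event does not depend on $\tilde\beta$ or $\lambda$, both may be computed from the contaminated sample.

Item 1 controls the relevant variables. For $j\in\mathcal S$,

$$|\tilde\beta_j-\beta_j|\le|\beta_j|/2\ \text{ and }\ C(\alpha+R)<\beta_{\min}^2/16\quad\Longrightarrow\quad c_j>1/2. \tag{5}$$

Item 2 controls the irrelevant variables with no restriction on leverage. In particular, $\alpha$ need not tend to zero. If $\lambda>2\Gamma(\alpha)$ is fixed, $A$ is large, $R$ is small and the hypotheses of (5) hold, then $\hat{\mathcal S}(\hat c)=\mathcal S$. Here $t$ may be a small multiple of $n$, so the exceptional probability is exponentially small.

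We next return to the almost sure setting of Gijbels et al. (2017).

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $p$ and $\beta$ fixed, and let the regular observations come from one infinite sequence. Suppose that $\alpha_n\le\alpha_0$, $\lambda_n\to0$ and $\tilde\beta\to\beta$ almost surely. Put $\ell_n=\alpha_n+n^{-1}\log\log n$. Then, with probability one:*

1. $\|\hat\beta-\beta\|=O(\sqrt{\ell_n}+\lambda_n)$.
2. *If $\ell_n=o(\lambda_n)$, then $\hat{\mathcal S}(\hat c)=\mathcal S$ for all large $n$.*
3. *If $\kappa\sqrt{\ell_n}+L=o(\lambda_n)$, then $\hat\beta_{\mathcal N}=0$ for all large $n$.*
4. *Suppose that $\psi(u)/u$ is nonincreasing for $u>0$ and that $\ell_n+\|\tilde\beta-\beta\|^2=o(\lambda_n)$. Start (3) at $c_j^0=I\{Q(\mathbf 1-e_j)>Q(\mathbf 1)\}$, where $\mathbf 1=(1,\dots,1)^{\mathrm T}$. Then for all large $n$ every iterate $c$ satisfies $\hat{\mathcal S}(c)=\mathcal S$, and uniformly over the iterates*
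$$\|c\circ\tilde\beta-\beta\|=O\big(\|\tilde\beta-\beta\|+\sqrt{\ell_n}+\lambda_n\big).$$

Even without outliers, this strengthens Theorem 4.1 of Gijbels et al. (2017). Boundedness of the covariates and errors is dropped, and selection holds almost surely. The requirement $\|\tilde\beta-\beta\|=o(\lambda_n)$ becomes $\kappa\sqrt{\log\log n/n}=o(\lambda_n)$, and the rounded model needs no rate for $\tilde\beta$ at all. (Their statement also contains the condition $n\lambda_n=O(1)$. We disregard it, since it would force an initial error $o(1/n)$ and their examples do not satisfy it.)

For instance, they start from the estimator of Ip et al. (2003), which has rate $n^{-1/4}\sqrt{\log n}$, and obtain the rate $n^{-\xi}$ for $\xi<1/4$. With the same initial rate and $\lambda_n=n^{-1/2}$, Corollary 3.1 gives the rate $\sqrt{\log\log n/n}$ and the exact support.

In high dimensions the same proof supplies an initial estimator, so no hypothesis on $\tilde\beta$ remains. From now on $p$, $\beta$, $m$ and the law of $X$ may vary with $n$, while $\rho,b,f,K,\alpha_0,u_0,\eta$ stay fixed and $\alpha_n\le\alpha_0$.

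**Corollary 3.2.** *Let Assumptions 3.1 and 3.2 hold. Let $\tilde\beta$ minimize $\hat\sigma(\theta)+A\tau\|\theta\|_1$, where $A$ is a sufficiently large constant. Suppose that*

$$\lambda_n\to0,\qquad \alpha_n+\frac{s\log(2p)}n=o(\lambda_n),\qquad \lambda_n\sum_{j\in\mathcal S}\beta_j^{-2}\to0 .$$

*Then, whatever the outliers, $P(\hat{\mathcal S}(\hat c)=\mathcal S)\to1$ and*

$$\|\hat\beta-\beta\|^2=O_P\Big(\alpha_n+\frac sn+\lambda_n^2\sum_{j\in\mathcal S}\beta_j^{-2}\Big).$$

*If also $L=o_P(\lambda_n)$, the support of $\hat\beta$ is $\mathcal S$ with probability tending to one.*

## 4 Sharp thresholds

In this section $m\ge1$, and $m$ and $\lambda_n$ are deterministic. Fix numbers $\kappa_n\ge0$ and integers $k_n\ge0$. Let $\mathcal B_n$ be the set of initial estimates $\tilde\beta$ such that

- $|\tilde\beta_j-\beta_j|\le|\beta_j|/2$ for all $j\in\mathcal S$, and
- $|\tilde\beta_j|>\kappa_n$ for at most $k_n$ indices $j\in\mathcal N$.

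Put

$$R_n=\frac sn+(k_n+1)\tau^2+\lambda_n^2\sum_{j\in\mathcal S}\beta_j^{-2}.$$

**Assumption 4.1.**

1. *Assumptions 3.1 and 3.2 hold, $R_n\to0$ and $\kappa_n\tau=o(\lambda_n)$.*
2. $\alpha_n+R_n=o(\beta_{\min}^2)$.

The first theorem shows that the leading term in Theorem 3.1.2 gives the exact threshold for the rounded model. It covers both vanishing and constant fractions of outliers. In the constant case, Assumption 4.1 requires $\beta_{\min}\to\infty$.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and $R_n=o(\lambda_n)$. Each of the following holds with probability tending to one.*

1. *If $\liminf\lambda_n/\Gamma(\alpha_n)>2$, then $\hat{\mathcal S}(\hat c)=\mathcal S$ for all outliers and all $\tilde\beta\in\mathcal B_n$.*
2. *Let $\limsup\lambda_n/\Gamma(\alpha_n)<2$, and fix $a_n=o(\sqrt{\alpha_n})$. Take any $\tilde\beta\in\mathcal B_n$ and distinct $j,l\in\mathcal N$ with $0<|\tilde\beta_j|\le a_n$ and $\tilde\beta_l\ne0$. Then there are outliers with $Y_i=X_i^{\mathrm T}\tilde\beta$ for which $j\in\hat{\mathcal S}(\hat c)$.*

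For fixed $p$ and $\beta$, take $k_n=p$ and $\kappa_n=0$. The assumptions then reduce to $\alpha_n\to0$, $\lambda_n\to0$ and $n\lambda_n\to\infty$, and the threshold is $\lambda_n=2\sigma_0\alpha_n/\mu$. For normal errors and the biweight with $b=1/2$ and $d=1.547$, it is about $5.1\,\sigma_0\alpha_n$.

The outliers in item 2 lie on the initial fit, so the construction also applies when $\tilde\beta$ is computed from the contaminated sample. Suppose the initial estimator minimizes a nondecreasing function of the absolute residuals, possibly with a penalty on $\theta$. Let $\tilde\beta$ be a minimizer when all outliers are at the origin. Moving them to points with $Y_i=X_i^{\mathrm T}\tilde\beta$ leaves the criterion unchanged at $\tilde\beta$ and cannot decrease it elsewhere. Hence $\tilde\beta$ remains a minimizer. For the S-estimator in fixed dimension, this $\tilde\beta$ has error $O_P(n^{-1/2})=o_P(\sqrt{\alpha_n})$; see the remark after Lemma 5.4.

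The second theorem shows that, without rounding, leverage must be restricted. Put $x^*=\mu/\max\psi$. In the normal and biweight example, $x^*\approx0.35$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds with $k_n=0$, and that $\alpha_n\to0$, $n\lambda_n\to\infty$ and $\kappa_n\sqrt{\alpha_n+R_n}=o(\lambda_n)$. Fix $x>0$. Each of the following holds with probability tending to one.*

1. *If $x<x^*$, the support of $\hat\beta$ is $\mathcal S$ for all $\tilde\beta\in\mathcal B_n$ and all outliers with $L\le x\lambda_n$.*
2. *If $x>x^*$ and $\tilde\beta\in\mathcal B_n$ has at least two non-zero coordinates in $\mathcal N$, there are outliers with $L=x\lambda_n$ for which $\hat\beta_{\mathcal N}\ne0$. They satisfy $Y_i=X_i^{\mathrm T}\tilde\beta$, and $m=1$ suffices.*

Kepplinger (2023) gives heuristic and numerical evidence that adaptive weights protect against leverage points in irrelevant variables. Theorem 4.2 gives the worst-case limit of that protection for the garrote.

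Finally, the term $\alpha$ in Theorem 3.1.1 has the right order.

**Theorem 4.3.** *Suppose that Assumption 4.1.1 holds and $R_n=o(\alpha_n)$. There are deterministic outliers and a constant $C$ such that, with probability tending to one, $\|\hat\beta-\beta\|^2\ge\alpha_n/C$ for all $\tilde\beta\in\mathcal B_n$.*

Thus the garrote has the $\sqrt\alpha$ bias known for unpenalized S-estimators (Martin et al., 1989; Yohai and Zamar, 1997), even if $\tilde\beta=\beta$. It does not attain the rate linear in $\alpha$ that Gao (2020) obtains with regression depth.

## 5 Proofs of the theorems

Constants denoted by $C$ may change from line to line. They depend only on the quantities listed in Theorem 3.1, and in Lemmas 5.1 and 5.2 also on the objects fixed there. We write $P_n$ for an average over the regular observations, and put

$$\chi(u)=u\psi(u)\ge0,\qquad \zeta(\delta)=\tau\|\delta_{\mathcal N}\|_1+\frac{s+t}n,$$

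$$H_n(\delta,\sigma)=P_n\,\rho\Big(\frac{\varepsilon-X^{\mathrm T}\delta}\sigma\Big),\qquad H(\delta,\sigma)=EH_n(\delta,\sigma).$$

Let $\hat\sigma_v(\beta+\delta)=\inf\{\sigma>0:H_n(\delta,\sigma)\le v\}$ be the M-scale of the regular residuals at level $v$. Write $\hat\sigma^{\rm in}$ for this scale when $v=b/(1-\alpha)$, and $\hat\sigma^{\rm out}$ when $v=(b-\alpha)/(1-\alpha)$. Since $0\le\rho\le1$,

$$\hat\sigma^{\rm in}(\theta)\le\hat\sigma(\theta)\le\hat\sigma^{\rm out}(\theta). \tag{6}$$

The left inequality is an equality if all outliers have residual zero. The right one is an equality if all their absolute residuals are at least $d\hat\sigma^{\rm out}(\theta)$. Martin et al. (1989) used the population form of (6), together with point masses of high leverage, to compute maximum bias. We use it in finite samples.

Both levels lie in $[v_0,v_1]$, where $v_0=(b-\alpha_0)/(1-\alpha_0)$ and $v_1=b/(1-\alpha_0)$. By decreasing $\eta$ we may assume that $\eta\le v_0$.

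### 5.1 Proof of Theorem 3.1

We need four lemmas. The first uses the standard method of symmetrization, contraction and peeling; see Ledoux and Talagrand (1991) and Bühlmann and van de Geer (2011).

It also uses the inequality of Bousquet (2002) in the following form. Let $Z$ be the supremum of $|(P_n-E)h|$ over a separable class of functions with $|h|\le B$ and $Eh^2\le w$. Then, with probability at least $1-e^{-x}$,
$$Z\le2EZ+\sqrt{2wx/n}+C_{\rm abs}Bx/n,$$
where $C_{\rm abs}$ is an absolute constant.

**Lemma 5.1.** *Let $g$ have a Lipschitz derivative and be constant outside a bounded interval. Fix $\gamma>0$ and $I=[\sigma_1,\sigma_2]\subset(0,\infty)$, and let $\xi$ be either $\varepsilon$ or $0$. For $t\ge1$, with probability at least $1-2e^{-t}$,*

$$\Big|(P_n-E)\Big\{g\Big(\frac{\xi-X^{\mathrm T}\delta}\sigma\Big)-g\Big(\frac\xi\sigma\Big)\Big\}\Big|\le\gamma\|\delta\|^2+C\zeta(\delta)\qquad\text{for all }\delta\in\mathbb R^p,\ \sigma\in I.$$

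*Proof of Lemma 5.1.* For $a\ge1$ and $w>0$, let $T_w=\{\delta:\|\delta\|^2\le w,\ a\tau\|\delta_{\mathcal N}\|_1\le w\}$. Let $Z_w$ be the supremum of the left side over $T_w\times I$.

The function $\bar g(u)=ug'(u)$ is Lipschitz, and

$$g(y/\sigma)=g(y/\sigma_1)-\int_{\sigma_1}^\sigma\bar g(y/z)\,\frac{dz}z .$$

Hence $Z_w$ is at most the supremum over $T_w$ for $g$ at scale $\sigma_1$, plus the integral over $z\in I$, with respect to $dz/z$, of the supremum for $\bar g$ at scale $z$. Apply symmetrization and contraction at each fixed scale. With independent random signs $\varsigma_i$, this gives

$$EZ_w\le C\,E\sup_{\delta\in T_w}|V^{\mathrm T}\delta|,\qquad V=\frac1n\sum_{i\le n}\varsigma_iX_i .$$

Assumption 3.1.2 gives $E\|V_{\mathcal S}\|\le K\sqrt{s/n}$. The sub-Gaussian maximal inequality, conditionally on the $X_i$, gives $E\|V\|_\infty\le\sqrt2\,\tau EM_n\le\sqrt2K\tau$. Therefore
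$$EZ_w\le C\big(\sqrt{ws/n}+w/a\big).$$

The functions in the class are uniformly bounded and have second moments at most $Cw$. For $l=0,1,\dots$, apply Bousquet's inequality with $w_l=2^la^2(s+t)/n$ and $x=2^lt$. Outside an event of probability at most $\sum_le^{-2^lt}\le2e^{-t}$,

$$Z_{w_l}\le C'w_l/a\qquad\text{for all }l, \tag{7}$$

where $C'$ does not depend on $a$.

Given $\delta$, the least $l$ with $\delta\in T_{w_l}$ satisfies $w_l\le w_0+2\|\delta\|^2+2a\tau\|\delta_{\mathcal N}\|_1$. Insert this in (7) and take $a=\max(1,2C'/\gamma)$. □

**Lemma 5.2.** *Fix $D>0$ and a compact interval $I\subset(0,\infty)$. For $\|\delta\|\le D$ and $\sigma\in I$,*

$$\|\delta\|^2/C\le H(\delta,\sigma)-H(0,\sigma)\le C\|\delta\|^2 .$$

*Proof of Lemma 5.2.* By Khinchine's representation of a symmetric unimodal density, $\varepsilon$ can be taken uniform on $[-U,U]$ given a positive random variable $U$. As $f$ decreases strictly near zero, $P(U<y)>0$ for every $y>0$.

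The function $G_\sigma(z)=E\rho((\varepsilon-z)/\sigma)-E\rho(\varepsilon/\sigma)$ is even. For $z\ge0$,

$$G_\sigma'(z)=E\,\frac{\rho((U+z)/\sigma)-\rho((U-z)/\sigma)}{2U}\ge0,\qquad G_\sigma''(0)=E\,\frac{\psi(U/\sigma)}{\sigma U}>0 .$$

Moreover, $G_\sigma''(z)=\sigma^{-1}\int\psi'(u)f(\sigma u+z)\,du$ is bounded on $I\times\mathbb R$. It is jointly continuous, because translations and dilations act continuously on $L^1$. It follows that
$$\min(z^2,1)/C\le G_\sigma(z)\le Cz^2\qquad(\sigma\in I).$$

By independence, $H(\delta,\sigma)-H(0,\sigma)=EG_\sigma(X^{\mathrm T}\delta)$. Assumption 3.1.2 gives the upper bound. Assumption 3.1.3 gives the lower bound $b\min(u_0^2\|\delta\|^2,1)/C$, which suffices since $\|\delta\|\le D$. □

The next lemma describes the M-scale of the regular observations uniformly in the level $v$. Its event is the event of Theorem 3.1.

**Lemma 5.3.** *There are constants $C_0\ge1$, $\nu>0$, $C$, and an interval $I=[\sigma_1,\sigma_2]\subset(0,\infty)$, with the following property. Put*

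$$D=2C_0(C_0+2),\qquad\mathcal D=\{\delta:\|\delta\|\le D,\ \tau\|\delta_{\mathcal N}\|_1\le\nu\}.$$

*If $t\ge1$ and $(s+t)/n\le1/C$, then with probability at least $1-Ce^{-t}$ the following hold for all $v\in[v_0,v_1]$ and $\alpha\in[0,\alpha_0]$.*

1. *We have $\hat\sigma_v(\beta)\le C_0$, and for all $\delta$,*
$$\|\delta\|\le C_0\{1+\hat\sigma_v(\beta+\delta)+\tau\|\delta_{\mathcal N}\|_1\}.$$
2. *For $\delta\in\mathcal D$, we have $H_n(\delta,\sigma_1)\ge v_1+\eta/4$, $\hat\sigma_v(\beta+\delta)\in I$, and*
$$\|\delta\|^2/C-C\zeta(\delta)\le\hat\sigma_v(\beta+\delta)-\hat\sigma_v(\beta)\le C\{\|\delta\|^2+\zeta(\delta)\}. \tag{8}$$
3. *We have $|\hat\sigma_v(\beta)-\sigma(v)|\le C\sqrt{t/n}$, and*
$$|\hat\sigma^{\rm out}(\beta)-\hat\sigma^{\rm in}(\beta)-\Gamma(\alpha)|\le C\sqrt{t/n}\;\Gamma(\alpha).$$
4. *For all $\delta$ and $\sigma\in I$, we have $P_n\min\{(X^{\mathrm T}\delta)^2,1\}\le C\{\|\delta\|^2+\zeta(\delta)\}$, and*
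$$\max_j\Big|\frac1n\sum_{i\le n}\psi\Big(\frac{\varepsilon_i-X_i^{\mathrm T}\delta}\sigma\Big)X_{ij}\Big|\le CM_n\sqrt{\|\delta\|^2+\zeta(\delta)+\tau^2}.$$

*Proof of Lemma 5.3.* Let $F_n$ and $F$ be the empirical and true distribution functions of the errors. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\sup|F_n-F|\le\sqrt{t/n}$ with probability at least $1-2e^{-2t}$. Since $\rho$ and $\chi$ have bounded variation, on this event

$$\sup_{\sigma>0}\big\{|(P_n-E)\rho(\varepsilon/\sigma)|+|(P_n-E)\chi(\varepsilon/\sigma)|\big\}\le C\sqrt{t/n}. \tag{9}$$

*1. Global bound.* Choose $\sigma_*$ with $E\rho(\varepsilon/\sigma_*)\le\eta/8$. By (9), $H_n(0,\sigma_*)\le\eta/4$. Thus $\hat\sigma_v(\beta)\le\sigma_*$, and at most a fraction $\eta/4$ of the errors satisfy $|\varepsilon_i|\ge d\sigma_*$.

Take a smooth $g:\mathbb R\to[0,1]$ that equals zero for $|z|\le u_0/2$ and one for $|z|\ge u_0$. Apply Lemma 5.1 to it with $\xi=0$, scale one and $\gamma=\eta/4$. By Assumption 3.1.3, there is a constant $\nu_0>0$ such that, when $(s+t)/n$ is small,

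$$P_n\{|X^{\mathrm T}\delta|\ge u_0\|\delta\|/2\}\ge v_1+\eta/2\qquad\text{whenever }\tau\|\delta_{\mathcal N}\|_1\le\nu_0\|\delta\|.$$

For such $\delta$, a fraction at least $v_1+\eta/4$ of the absolute regular residuals are at least $u_0\|\delta\|/2-d\sigma_*$. Hence
$$d\,\hat\sigma_v(\beta+\delta)\ge u_0\|\delta\|/2-d\sigma_*.$$
Every other $\delta$ satisfies $\|\delta\|\le\tau\|\delta_{\mathcal N}\|_1/\nu_0$. This proves item 1 and fixes $C_0$ and $D$.

*2. Local bound.* Choose $\sigma_1$ so small and $\sigma_2$ so large that

$$H(0,\sigma_1)\ge v_1+\eta/2,\qquad H(0,\sigma_2)+KD\max\psi/\sigma_2\le\eta/2 .$$

For $\|\delta\|\le D$, Lemma 5.2 gives $H(\delta,\sigma_1)\ge v_1+\eta/2$. The Lipschitz property of $\rho$ gives $H(\delta,\sigma_2)\le\eta/2$.

Apply Lemma 5.1 with $g=\rho$ and $\xi=\varepsilon$. Take $\gamma$ at most $\eta/(8D^2)$ and at most half the lower constant in Lemma 5.2. If $\nu$ and $(s+t)/n$ are small, this and (9) give $|H_n-H|\le\eta/4$ on $\mathcal D\times I$. Consequently $H_n(\delta,\sigma_1)\ge v_1+\eta/4$ and $H_n(\delta,\sigma_2)<v_0$, so $\hat\sigma_v(\beta+\delta)\in I$. The two lemmas also give, on $\mathcal D\times I$,

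$$\|\delta\|^2/C-C\zeta(\delta)\le H_n(\delta,\sigma)-H_n(0,\sigma)\le C\{\|\delta\|^2+\zeta(\delta)\}. \tag{10}$$

Write $h_n=H_n(0,\cdot)$ and $h=H(0,\cdot)$. The function $-h'(\sigma)=E\chi(\varepsilon/\sigma)/\sigma$ is positive and Lipschitz on $I$. By (9), $|h_n'-h'|\le C\sqrt{t/n}$ on $I$, and so $1/C\le-h_n'\le C$ there.

At $\sigma=\hat\sigma_v(\beta+\delta)$ we have $H_n(\delta,\sigma)=v=h_n(\hat\sigma_v(\beta))$. By the mean value theorem, the middle term of (10) equals $q\{\hat\sigma_v(\beta+\delta)-\hat\sigma_v(\beta)\}$ for some $q\in[1/C,C]$. This proves (8).

*3. The gap between the two scales.* Both $\hat\sigma_v(\beta)=h_n^{-1}(v)$ and $\sigma(v)=h^{-1}(v)$ lie in $I$. By (9) and the lower bound on $-h'$, they differ by at most $C\sqrt{t/n}$. Therefore
$$|h'(\sigma(v))/h_n'(\hat\sigma_v(\beta))-1|\le C\sqrt{t/n}.$$
Now integrate $-1/h_n'(\hat\sigma_v(\beta))$ and $-1/h'(\sigma(v))$ over $(b-\alpha)/(1-\alpha)\le v\le b/(1-\alpha)$. The two integrals are $\hat\sigma^{\rm out}(\beta)-\hat\sigma^{\rm in}(\beta)$ and $\Gamma(\alpha)$, which proves item 3.

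*4. The scores.* The function $g(z)=1-(1-z^2)_+^2$ satisfies $\min(z^2,1)\le g(z)\le2z^2$. Lemma 5.1, with $\xi=0$ and scale one, gives the first bound.

Condition on all $X_i$ and $|\varepsilon_i|$. The signs of the errors are then independent and uniform. Order the observations by $|\varepsilon_i|$. Since $\psi$ has bounded variation and vanishes at infinity, summation by parts gives

$$\sup_{\sigma>0}\Big|\sum_{i\le n}\psi(\varepsilon_i/\sigma)X_{ij}\Big|\le C\max_{r\le n}\Big|\sum_{i\le r}\operatorname{sign}(\varepsilon_{(i)})X_{(i)j}\Big| .$$

By Hoeffding's maximal inequality, the maximum exceeds $y$ with conditional probability at most $2\exp\{-y^2/(2nM_n^2)\}$. A union bound over $j$ shows that, with conditional probability at least $1-e^{-t}$,

$$\max_j\sup_{\sigma\in I}\Big|\frac1n\sum_{i\le n}\psi(\varepsilon_i/\sigma)X_{ij}\Big|\le CM_n\sqrt{\tau^2+t/n}. \tag{11}$$

Replacing $\varepsilon_i$ by $\varepsilon_i-X_i^{\mathrm T}\delta$ changes the value of $\psi$ by at most $C\min(|X_i^{\mathrm T}\delta|,1)$. The Cauchy–Schwarz inequality and the first bound complete the proof. □

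The rest of the argument is deterministic.

**Lemma 5.4.** *Work on the event of Lemma 5.3, with any outliers such that $\alpha\le\alpha_0$. Suppose that $\Lambda\ge0$, $A\ge C$, $(s+t)/n\le R\le1/C$, and*

$$\hat\sigma(\beta+\delta)+\Lambda\le\hat\sigma(\beta)+\sqrt R\,\|\delta\|+R,\qquad \tau\|\delta_{\mathcal N}\|_1\le\sqrt R\,\|\delta\|+\Lambda/A. \tag{12}$$

*Put $\Delta=\hat\sigma(\beta)-\hat\sigma^{\rm in}(\beta)$. Then $\delta\in\mathcal D$, and*
$$\|\delta\|^2\le C(\Delta+R),\qquad\Lambda\le(1+C/A)\Delta+CR.$$

*Proof of Lemma 5.4.* By (6), (12) and Lemma 5.3.1,

$$\hat\sigma^{\rm in}(\beta+\delta)+\Lambda\le C_0+1+\sqrt R\|\delta\|,\qquad \|\delta\|\le C_0\big(C_0+2+2\sqrt R\|\delta\|\big).$$

If $4C_0\sqrt R\le1$, it follows that $\|\delta\|\le D$ and $\Lambda\le C_0+1+D$. Hence
$$\tau\|\delta_{\mathcal N}\|_1\le D\sqrt R+(C_0+1+D)/A\le\nu$$
for small $R$ and large $A$. Thus $\delta\in\mathcal D$.

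Now bound $\hat\sigma(\beta+\delta)$ below by $\hat\sigma^{\rm in}(\beta+\delta)$ and apply (8). Since $\zeta(\delta)\le R+\sqrt R\|\delta\|+\Lambda/A$, we obtain, for a constant $C_1$,

$$\|\delta\|^2/C_1+\Lambda\le\Delta+C_1\big(R+\sqrt R\|\delta\|+\Lambda/A\big).$$

Use $C_1\sqrt R\|\delta\|\le\|\delta\|^2/(2C_1)+C_1^3R/2$ and take $A\ge2C_1$. □

If all outliers are at the origin, then $\Delta=0$. The unpenalized S-estimator satisfies (12) with $\Lambda=0$ and $R=(s+t)/n+p\tau^2$. This gives the rate $O_P(n^{-1/2})$ quoted after Theorem 4.1.

*Proof of Theorem 3.1.* Put $\delta=c\circ\tilde\beta-\beta$ and $\Lambda=\lambda\sum_{j\in\mathcal N}c_j$. By the Cauchy–Schwarz inequality,

$$\lambda\sum_{j\in\mathcal S}|c_j-c_j^*|=\lambda\sum_{j\in\mathcal S}|\delta_j/\tilde\beta_j|\le\sqrt R\,\|\delta\|. \tag{13}$$

Together with $Q(c)\le Q(c^*)+R$, this gives the first inequality of (12).

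The $k$ indices counted in the theorem contribute at most $\tau\sqrt k\|\delta\|\le\sqrt R\|\delta\|$ to $\tau\|\delta_{\mathcal N}\|_1$. Every other $j\in\mathcal N$ contributes $\tau|\tilde\beta_j|c_j\le\lambda c_j/A$. This gives the second inequality of (12).

By (6) and Lemma 5.3.3, $\Delta\le(1+C\sqrt R)\Gamma(\alpha)\le C\alpha$. Items 1 and 2 now follow from Lemma 5.4. We also obtain

$$\delta\in\mathcal D,\qquad \zeta(\delta)+\sqrt R\|\delta\|\le C\sqrt{R(\alpha+R)}+C(\alpha+R)/A. \tag{14}$$

For item 3, let $\hat\sigma=\hat\sigma(\beta+\delta)$, which lies in $I$ by (6). Put $u_i=r_i(c)/\hat\sigma$ and $J=\operatorname{ave}\chi(u_i)$. We first bound $J$ from below.

The continuous function $\rho(u\sigma_2/\sigma_1)-\rho(u)$ vanishes at zero and for $|u|\ge d$, and $\chi$ is positive at all other points. Hence

$$\rho(u\sigma_2/\sigma_1)-\rho(u)\le\eta/8+C\chi(u)\qquad\text{for all }u .$$

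Since $\operatorname{ave}\rho(u_i)=b$, we have $H_n(\delta,\hat\sigma)\le v_1$. Averaging over the regular observations and using Lemma 5.3.2 gives

$$\eta/4\le H_n(\delta,\sigma_1)-H_n(\delta,\hat\sigma)\le\eta/8+CJ/(1-\alpha_0).$$

Thus $J\ge1/C$. By the implicit function theorem, $Q$ is differentiable at $c$, with
$$\partial Q/\partial c_j=\lambda-J^{-1}\operatorname{ave}\psi(u_i)Z_{ij}.$$
So a minimizer of $Q$ satisfies (4).

For $j\in\mathcal N$, Lemma 5.3.4, item 1 and (14) give

$$\Big|\operatorname{ave}\psi(u_i)Z_{ij}-\frac1{n+m}\sum_{i>n}\psi(u_i)Z_{ij}\Big|\le C\kappa M_n\sqrt{\alpha+R+\tau^2}. \tag{15}$$

The term coming from the outliers is at most $L\max\psi$ in absolute value. Under the condition of item 3, the inequality in (4) is therefore strict, and $c_j=0$. □

### 5.2 Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* For $N=2^l$ and $N/2<n\le N$, take $t=2\log l\asymp\log\log n$. We claim that, with larger constants, the event of Lemma 5.3 holds for all large $n$ almost surely. That event is built from three kinds of bounds.

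First, $\sup|F_n-F|\le\sqrt{t/n}$ eventually, because $\limsup\sqrt{2n/\log\log n}\,\sup|F_n-F|=1$ almost surely (Chung, 1949).

Second, $nZ_w$ in Lemma 5.1 is the norm of a sum of independent and identically distributed random functions. For such sums, Montgomery-Smith (1993) proved
$$P\Big(\max_{n\le N}\|S_n\|>30y\Big)\le9P(\|S_N\|>y).$$
Use the sets $T_w$ defined for sample size $N$. With probability at least $1-18e^{-t}$, (7) then holds for all $n\in(N/2,N]$, with $60C'$ in place of $C'$. Since $\zeta(\delta)$ decreases with the sample size for fixed $t$, the conclusion of Lemma 5.1 holds throughout the block.

Third, the summands in (11) are independent and symmetric given all $X_i$ and $|\varepsilon_i|$. Lévy's inequality extends (11) to the whole block, with $M_N$ in place of $M_n$, a larger constant and exceptional probability $2e^{-t}$. Also $M_N\le2M_n$ eventually, since $M_n$ has a positive almost sure limit.

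As $\sum_le^{-2\log l}<\infty$, the Borel–Cantelli lemma proves the claim.

Fix $A$. Since $k\le p$ and $\tilde\beta\to\beta$, at $c=\hat c$ we have $R=O(n^{-1}\log\log n+\lambda_n^2)$. Item 1 follows from Theorem 3.1.1. Item 2 follows from Theorem 3.1.2 and (5), because $\alpha_n+R=o(\lambda_n)$. Item 3 follows from Theorem 3.1.3, because $\kappa\to0$ and $\kappa M_n\sqrt{\alpha_n+R+\tau^2}=O(\kappa\sqrt{\ell_n}+\kappa\lambda_n)$.

For item 4 we first identify $c^0$. By (6), (8) and Lemma 5.3.3,

$$\hat\sigma(\theta)-\hat\sigma(\beta)=O(\|\tilde\beta-\beta\|^2+\ell_n)=o(\lambda_n)\qquad\text{uniformly for }\|\theta-\beta\|\le\|\tilde\beta-\beta\|. \tag{16}$$

Hence $Q(\mathbf 1-e_j)-Q(\mathbf 1)=-\lambda_n+o(\lambda_n)<0$ for $j\in\mathcal N$.

For $j\in\mathcal S$, the vector $\delta=\tilde\beta-\tilde\beta_je_j-\beta$ tends to $-\beta_je_j$. If $\|\delta\|\le D$, then (8) gives $\hat\sigma(\beta+\delta)-\hat\sigma(\beta)\ge\beta_j^2/C-o(1)$. If $\|\delta\|>D$, then Lemma 5.3.1 shows that this difference is at least one for large $n$. In both cases $Q(\mathbf 1-e_j)>Q(\mathbf 1)$ eventually.

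So $c^0$ is the indicator of $\mathcal S$, and (16) gives

$$Q(c^0)-Q(c^*)=O(\|\tilde\beta-\beta\|^2+\ell_n+\lambda_n^2)=o(\lambda_n).$$

It remains to show that a step of (3) does not increase $Q$. This is the usual argument for reweighted least squares; see Maronna et al. (2006). At a point covered by Theorem 3.1 the scale and $J$ are positive, so the step is well defined, with $\psi(u)/u$ extended to zero by its limit.

Let $c^0$ now be any such point and $\hat\sigma$ its scale. For $c\ge0$ put
$$y=\frac{\sum_iW_ir_i(c)^2}{\sum_iW_ir_i(c^0)^2},\qquad\bar\sigma=\hat\sigma\,\frac{1+y}2\ge\hat\sigma\sqrt y.$$
Since $z\mapsto\rho(\sqrt z)$ is concave,

$$\operatorname{ave}\rho\Big(\frac{r_i(c)}{\bar\sigma}\Big)\le b+\frac12\operatorname{ave}W_i\Big(\frac{r_i(c)^2}{\bar\sigma^2}-\frac{r_i(c^0)^2}{\hat\sigma^2}\Big)\le b .$$

Thus $Q(c)$ is at most $\hat\sigma/2$ plus the objective in (3), with equality at $c^0$. The step therefore does not increase $Q$. By induction, Theorem 3.1 and (5) apply to every iterate, with $R=O(\|\tilde\beta-\beta\|^2+\ell_n+\lambda_n^2)$. □

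*Proof of Corollary 3.2.* Fix $t$. Comparing the initial criterion at $\tilde\beta$ and at $\beta$ shows that $\delta=\tilde\beta-\beta$ satisfies (12), with $\Lambda=A\tau\|\delta_{\mathcal N}\|_1$ and $R=(s+t)/n+A^2s\tau^2$. Since $t$ is arbitrary, Lemma 5.4 gives
$$\|\tilde\beta-\beta\|^2=O_P(\alpha_n+s\tau^2)=o_P(\lambda_n).$$

Now $\lambda_n=o(\beta_{\min}^2)$ and $\tau^2=o(\lambda_n)$. So, with probability tending to one, $|\tilde\beta_j-\beta_j|\le|\beta_j|/2$ on $\mathcal S$ and $k=0$. Theorem 3.1 then applies to $\hat c$ with
$$R\le(s+t)/n+4\lambda_n^2\sum_{j\in\mathcal S}\beta_j^{-2}=o(\lambda_n).$$
Its first two items and (5) give the error bound and $\hat{\mathcal S}(\hat c)=\mathcal S$.

Finally, $M_n=O_P(1)$, so $\kappa M_n\sqrt{\alpha_n+R+\tau^2}=o_P(\lambda_n)$. Theorem 3.1.3 gives the last assertion. □

### 5.3 Proofs of Theorems 4.1–4.3

Let $t=t_n$ and $A=A_n$ tend to infinity so slowly that $A_n\tau\kappa_n\le\lambda_n$, and that each hypothesis on $R_n$ in the theorem concerned remains true for $R_n'=4t_nR_n$. We work on the event of Theorem 3.1.

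For $\tilde\beta\in\mathcal B_n$ and $c=\hat c$, we have $k\le k_n$ and $R\le R_n'$. Under Assumption 4.1.2, (5) gives $\hat c_j>1/2$ on $\mathcal S$. All remainder terms below are uniform in $\tilde\beta$ and in the outliers.

The following lemma says that the garrote rejects the outliers only if fitting them costs at least $\Gamma(\alpha_n)$, up to a negligible term.

**Lemma 5.5.** *Suppose that $R_n'=o(\alpha_n)$ and that every outlier satisfies $|r_i(\hat c)|\ge d\sigma_2$. Suppose also that every outlier has residual zero at $c^*+he_j$, where $h\ge0$ and $h|\tilde\beta_j|\le1$. Then*

$$\Gamma(\alpha_n)\le\lambda_nh+Ch^2\tilde\beta_j^2+o(\alpha_n).$$

*Proof of Lemma 5.5.* Since $\hat\beta-\beta\in\mathcal D$, we have $\hat\sigma^{\rm out}(\hat\beta)\le\sigma_2$. Therefore $\hat\sigma(\hat\beta)=\hat\sigma^{\rm out}(\hat\beta)$. The right side of (14) is $o(\alpha_n)$, so (8) and (13) give

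$$Q(\hat c)\ge\hat\sigma^{\rm out}(\beta)+\lambda_n\|c^*\|_1-o(\alpha_n).$$

Let $\delta=h\tilde\beta_je_j$. Since $\tau\to0$, we have $\delta\in\mathcal D$ for large $n$, and $\zeta(\delta)\le\|\delta\|^2+2R_n'$. At $\beta+\delta$ the scale equals $\hat\sigma^{\rm in}$. By (8),

$$Q(c^*+he_j)\le\hat\sigma^{\rm in}(\beta)+\lambda_n\|c^*\|_1+\lambda_nh+Ch^2\tilde\beta_j^2+o(\alpha_n).$$

The lemma follows from $Q(\hat c)\le Q(c^*+he_j)$ and Lemma 5.3.3. □

*Proof of Theorem 4.1.* In item 1, Theorem 3.1.2 gives
$$\sum_{j\in\mathcal N}\hat c_j\le(1+o(1))\,\Gamma(\alpha_n)/\lambda_n+o(1)<1/2$$
for large $n$.

In item 2, $\lambda_n=O(\alpha_n)$, so $R_n'=o(\alpha_n)$. Choose $h\in(1/2,1)$ with $h\limsup\lambda_n/\Gamma(\alpha_n)<1$, and let $T=d\sigma_2/(h-1/2)$. Place all outliers at

$$X_i=T\Big(\frac{e_j}{\tilde\beta_j}-(1-h)\frac{e_l}{\tilde\beta_l}\Big),\qquad Y_i=Th .$$

Their residual at $c$ is $T\{h-c_j+(1-h)c_l\}$. It vanishes at $c=\mathbf 1$, so $Y_i=X_i^{\mathrm T}\tilde\beta$. It also vanishes at $c^*+he_j$.

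Suppose that $\hat c_j\le1/2$. Since $\hat c_l\ge0$, the residual at $\hat c$ is at least $d\sigma_2$. Lemma 5.5 then gives $\Gamma(\alpha_n)\le\lambda_nh+o(\alpha_n)$. As $\Gamma(\alpha_n)\ge\alpha_n/C$, this contradicts the choice of $h$ for large $n$. □

*Proof of Theorem 4.2.* Let $t_n$ also be so slow that $t_n\kappa_n\sqrt{\alpha_n+R_n'}=o(\lambda_n)$. Restrict further to the event $M_n\le t_n$, whose probability tends to one by Markov's inequality.

For $\delta=\hat\beta-\beta$ we have $\|\delta\|^2+\zeta(\delta)\to0$. Since $\alpha_n\to0$, (6) and items 2 and 3 of Lemma 5.3 give $\hat\sigma(\hat\beta)\to\sigma_0$. The function $\chi$ is bounded and Lipschitz, so (9) and the first bound of Lemma 5.3.4 give $J\to\mu$. By (15), condition (4) for $j\in\mathcal N$ becomes

$$\frac1{n+m}\sum_{i>n}\psi(u_i)Z_{ij}\le(\mu+o(1))\lambda_n,\qquad\text{with equality if }\hat c_j>0. \tag{17}$$

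In item 1, the left side is at most $x\lambda_n\max\psi$, and $x\max\psi<\mu$. Equality is impossible for large $n$, so $\hat c_j=0$.

In item 2, take distinct $j,l\in\mathcal N$ with $\tilde\beta_j\tilde\beta_l\ne0$. Let $u^*$ maximize $\psi$, and put $y=\sigma_0u^*$ and $T=(n+m)x\lambda_n\to\infty$. Set

$$X_{n+1}=T\frac{e_j}{\tilde\beta_j}+(y-T)\frac{e_l}{\tilde\beta_l},\qquad Y_{n+1}=y,$$

and place any other outliers at the origin. Then $Y_i=X_i^{\mathrm T}\tilde\beta$ for all $i>n$, and $L=x\lambda_n$ for large $n$.

If $\hat c_j=\hat c_l=0$, then $u_{n+1}=y/\hat\sigma(\hat\beta)\to u^*$. The left side of (17) is then $(x\max\psi+o(1))\lambda_n$. This violates (17), because $x\max\psi>\mu$. □

*Proof of Theorem 4.3.* Fix $j\in\mathcal S$ and $\gamma\in(0,1)$. Put $z=\gamma\sqrt{\alpha_n}\operatorname{sign}(\beta_j)$ and $T=2d\sigma_2/|z|$. Place all outliers at $X_i=Te_j$, $Y_i=T(\beta_j+z)$. Their residual vanishes at $c^*+he_j$, where $h=z/\tilde\beta_j>0$.

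Suppose that $|\hat\beta_j-\beta_j|\le|z|/2$. Then their absolute residual at $\hat c$ is at least $d\sigma_2$. Since $\lambda_nh\le\sqrt{R_n'}\,|z|=o(\alpha_n)$, Lemma 5.5 gives
$$\Gamma(\alpha_n)\le C\gamma^2\alpha_n+o(\alpha_n).$$
For a sufficiently small fixed $\gamma$, this contradicts $\Gamma(\alpha_n)\asymp\alpha_n$. Hence $\|\hat\beta-\beta\|>\gamma\sqrt{\alpha_n}/2$ for large $n$. □
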